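# Optimal Learning of Coulomb Potentials and Beyond with Fermions in Continuous Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bluhm, Lemm, Möbus and Siebert showed that free fermions in $\mathbb R^d$ can learn the local averages of a smooth potential on $n$ boxes of side $\ell$, to precision $\varepsilon$, in total evolution time $\mathcal O(\ell^{-4d-10}\varepsilon^{-3}\ln n)$. We reduce this to $\mathcal O(\ell^{-2}\varepsilon^{-2}\ln n)$ and remove the smoothness assumption, so that Coulomb potentials are also learned in parallel. For $d\ge3$, both exponents are optimal among adaptive protocols with Gaussian probes and no control during the evolution. A static trap lowers the cost to $\mathcal O(\varepsilon^{-1}\ln n)$. As a consequence, the number of Coulomb centers enters the evolution time only logarithmically. For regular potentials we also treat interacting fermions, including screened Coulomb repulsion, at a cost polylogarithmic in the system size. None of the proofs uses a Lieb–Robinson bound.

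## I. Introduction

In Hamiltonian learning, one reconstructs the generator of a quantum evolution from experiments. The usual measure of cost is the total evolution time $T_{\rm c}$ needed to reach precision $\varepsilon$ with failure probability $\delta$.

For finite-dimensional systems, much is known. Control during the evolution gives the Heisenberg scaling $\varepsilon^{-1}$ for spins [2], lattice fermions [3] and finitely many free fermionic modes [4]. For few qubits, static control fields suffice [5]. Without control, polynomial interpolation reaches the standard quantum limit $\varepsilon^{-2}$ up to logarithms [6], and this limit cannot be beaten for broad classes of models [7]. Zhou and Gong recently attained it for general qubit Hamiltonians of bounded norm [8].

These results do not apply to the unbounded operator
$$h=-\Delta+V\quad\text{on }L^2(\mathbb R^d).$$
Its learning theory was initiated by Bluhm, Lemm, Möbus and Siebert [1], whose bounds are, to our knowledge, still the best available. Their main theorem estimates local averages of $V$ on a grid from finite differences in time. To probe all boxes simultaneously, they use a continuum Lieb–Robinson bound [9] and assume $4(d+1)$ bounded derivatives of $V$. Coulomb potentials must therefore be probed sequentially. They leave the parallel treatment of interacting fermions open. A Lieb–Robinson bound for smooth finite-range interactions in one dimension has since been proved [10].

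In this work, we find the optimal dependence on precision and resolution, and we enlarge the class of models. The table shows $T_{\rm c}$ for $n$ boxes of side $\ell\le1$, omitting a common factor $\ln(n/\delta)$.

| Setting | Ref. [1] | This work |
|---|---|---|
| Smooth $V$ | $\ell^{-4d-10}\varepsilon^{-3}$ | $\ell^{-2}\varepsilon^{-2}$ |
| Relatively bounded $V$, e.g. Coulomb | $n\,\ell^{-4}\varepsilon^{-3}$ | $\ell^{-2}\varepsilon^{-2}$ |
| The same, with a static trap | not treated | $\varepsilon^{-1}$ |
| Regular $V$, summable interaction, fixed $\ell$ | open | $\varepsilon^{-2}\operatorname{polylog}(n/\varepsilon)$ |

The main obstacle is that a rough potential gives the probe a heavy-tailed energy distribution. Only two moments need exist, so higher-order difference schemes are unavailable. We use instead that $h$ is bounded below. After a shift, the mean energy is an absolute moment, and hence an integral of the real part of a characteristic function [11]. We measure this real part with an observable whose noise vanishes as $t\to0$, which compensates for the singular weight in the integral. Random signs, as in stochastic estimation of a matrix diagonal [12], cancel the cross-talk between probes exactly.

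Section II describes the protocol and states the main results. Sections III and IV apply them to Coulomb and to general potentials. Section V proves the main theorem, and Appendices A–C contain the remaining proofs.

## II. Preliminaries and protocol

We work on the fermionic Fock space over $L^2(\mathbb R^d)$, with vacuum $\Omega$ and Hamiltonian $H=\mathsf d\Gamma(h)$. The real potential is assumed to satisfy
$$\|V\phi\|\le b_1\|\Delta\phi\|+b_2\|\phi\|,\qquad \phi\in H^2(\mathbb R^d),\tag{1}$$
with known $b_1<1$ and $b_2$. By the Kato–Rellich theorem [13, Thm. X.12], $h$ is self-adjoint on $H^2$ and $h\ge-b$, where $b=b_2/(1-b_1)$.

Fix an $L^2$-normalized profile $f\in H^2(\mathbb R^d)$ supported in $[0,1]^d$, and a set $J\subset\mathbb Z^d$ with $n\ge3$ elements. Let $B_j=\ell([0,1]^d+j)$, with midpoint $p_j$, and let $f_j(x)=\ell^{-d/2}f(x/\ell-j)$. As in [1], the targets are the local averages
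$$\omega_j=\langle f_j,Vf_j\rangle,\qquad j\in J.$$
We also define
$$E_j=\langle f_j,(h+b)f_j\rangle=\omega_j+\ell^{-2}\|\nabla f\|^2+b,\qquad \sigma=4\ell^{-2}\|\Delta f\|+4b.$$
Then (1) gives
$$0\le E_j\le\|(h+b)f_j\|\le\sigma/2.\tag{2}$$

**State preparation.** Following [1], we cover $J$ by $\lceil n/3\rceil$ triples, all but possibly one of which are mutually disjoint. The pairs contained in these triples number at most $2n$. They can be arranged into at most six *matchings*, that is, families $\mathcal P$ of disjoint pairs. For a pair $\nu=(j,k)$, put $A_\nu^*=a^*(f_j)a^*(f_k)$ and $F_\nu=A_\nu^*\Omega$. Given a matching, we draw independent uniform signs $s_\nu\in\{\pm1\}$ and prepare
$$\psi_s=\prod_{\nu\in\mathcal P}2^{-1/2}(1+s_\nu A_\nu^*)\,\Omega.\tag{3}$$
Apart from the signs, this is the initial state of [1].

**Measurement.** After the evolution, we measure the commuting observables
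$$X_\nu(\theta)=e^{-\mathrm i\theta}A_\nu+e^{\mathrm i\theta}A_\nu^*,\qquad\nu\in\mathcal P.$$
We write $Y_\nu\in\{-1,0,1\}$ for the outcome multiplied by $s_\nu$.

This measurement can be built from the pair pulses of [1], with adjustable phase, and particle counts in boxes. Let
$$W=\exp\big(\tfrac{\mathrm i\pi}{4}X_\nu(\theta-\tfrac\pi2)\big),\qquad Z=a^*(f_j)a(f_j)+a^*(f_k)a(f_k)-1.$$
Then $W^*ZW=X_\nu(\theta)$, while $W^2$ reverses $Z$ and leaves the other modes alone. Apply $W$, count the fermions in $B_j\cup B_k$, apply $W^2$, and count again. Half the difference of the counts is the outcome of $X_\nu(\theta)$. We thus use two projective counts where [1] uses one test for emptiness. Nothing is applied during the evolution.

> **Algorithm 1.** Put $R=\lceil\log_2(8\sigma/\varepsilon)\rceil$. For integers $-R\le r<R$, put
> $$t_r=2^r/\sigma,\qquad N_r=\big\lceil512\,(\sigma/\varepsilon)^2(1+r^2)\min\{1,4^{-r}\}\big\rceil.$$
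> For each matching $\mathcal P$:
>
> 1. For each $r$, perform $N_r$ independent runs. In each run, draw $t$ uniformly from $[t_r,2t_r]$, prepare $\psi_s$ with fresh signs, evolve for time $t$, and measure with $\theta=2bt$.
> 2. For each $\nu\in\mathcal P$, average $\dfrac{2t_r}{\pi t^2}(1-Y_\nu)$ over the runs at level $r$, and sum these averages over $r$.
> 3. Repeat steps 1 and 2 independently $2\lceil4\ln(2n/\delta)\rceil+1$ times. Let $\widehat E_\nu$ be the median of the results.
>
> For each triple $\{i,j,k\}$, return
> $$\widehat\omega_j=\tfrac12\big(\widehat E_{ij}+\widehat E_{jk}-\widehat E_{ik}\big)-\ell^{-2}\|\nabla f\|^2-b.\tag{4}$$

**Theorem 1.** *Let $d\ge1$, let $V$ satisfy (1), and let $0<\varepsilon\le\sigma$ and $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, Algorithm 1 achieves $\max_{j\in J}|\widehat\omega_j-\omega_j|\le\varepsilon$. Its total evolution time is*
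$$T_{\rm c}=\mathcal O\big(\sigma\,\varepsilon^{-2}\ln(n/\delta)\big).$$

*(b) Suppose that the static trap $-\kappa\sum_{j\in J}a^*(f_j)a(f_j)$ can be added to $H$, with a known $\kappa\ge64\sigma^2/\varepsilon$. Then the same states and measurements give the same guarantee with*
$$T_{\rm c}=\mathcal O\big(\varepsilon^{-1}\ln(n/\delta)\big).$$

*Both protocols are non-adaptive, and the implied constants are absolute.*

The trap depth does not depend on $n$, but it grows like $1/\varepsilon$. To see that some additional resource is needed in (b), consider a *control-free Gaussian protocol*. This is a bounded number of runs whose durations always sum to at most $T_{\rm c}$. In each run the experimenter chooses, possibly at random and depending on earlier outcomes:

- a normalized profile $g$ supported in $[0,1]^d$;
- a pure Gaussian (quasi-free) state of finitely many of the modes $g_j$, $j\in\mathbb Z^d$;
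- a time for the evolution under $H$;
- an arbitrary final measurement on Fock space.

Algorithm 1 and the algorithm of [1] are both of this form.

**Theorem 2.** *Let $d\ge3$, $\varepsilon\ell^2\le1/12$ and $\delta<1/4$, and fix $j$. Suppose that a control-free Gaussian protocol estimates $\omega_j$ to precision $\varepsilon$, with probability at least $1-\delta$, for every smooth $V$ supported in $B_j$ with $0\le V\le3\varepsilon$. Then*
$$T_{\rm c}\ge\frac{1}{72\,\ell^2\varepsilon^2}\ln\frac1{4\delta}.$$

Since $\sigma=\mathcal O(\ell^{-2})$ for $\ell\le1$, Theorem 1(a) is optimal in $\ell$, $\varepsilon$ and $\delta$ within this class. Only the term $\ln n$ is unmatched, and the bounds agree up to a constant whenever $\delta\le1/n$. The mechanism is dispersion: a free particle spends a time of order at most $\ell^2$ in a box. The proof is in Appendix B.

We finally add a known real, even pair interaction $\sum_{i<i'}w(x_i-x_{i'})$ to $H$. Any self-adjoint realization is allowed, provided it acts by the usual differential expression on test functions supported where the potentials are smooth. Here we take $J$ inside a coset of $4\mathbb Z^d$; a full grid splits into $4^d$ such sets. Fix $C_*\ge1$ and $\gamma>1$. We say that a function $U$ *has size $u$* on a set if it is smooth there and
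$$|\partial^\alpha U|\le u\,(C_*/\ell)^{|\alpha|}(|\alpha|!)^\gamma\quad\text{for all }\alpha.$$

**Theorem 3.** *Assume that:*

- *$\|\partial^\alpha f\|\le C_*^{|\alpha|}(|\alpha|!)^\gamma$ for all $\alpha$;*
- *$V$ has size $u_0$ on $p_j+[-3\ell,3\ell]^d$ for all $j\in J$;*
- *$w$ has size $u_r$ on $\ell r+[-3\ell,3\ell]^d$ for all nonzero $r\in J-J$.*

*Let $\Sigma=\ell^{-2}+\sum_{r\in J-J}u_r$ be known, and let $0<\varepsilon\le\Sigma$. Then, without control, all $\omega_j$ can be learned from the interacting evolution to precision $\varepsilon$, with probability at least $1-\delta$, using*
$$T_{\rm c}=\mathcal O\big(\Sigma\,\varepsilon^{-2}\ln^{13+2\gamma}(n\Sigma/\varepsilon)\,\ln(2/\delta)\big).$$
*The implied constant depends only on $d$, $C_*$ and $\gamma$.*

The proof is in Appendix C.

**Remark (Admissible interactions).** The bump profile of [1] is admissible with $\gamma=2$. No regularity of $w$ is needed at the origin. For $w(x)=e^{-\mu|x|}/|x|$ in $d=3$, Cauchy's estimates give $u_r\le Ce^{-c\mu\ell|r|}/(\ell|r|)$. Hence $\Sigma=\mathcal O(\ell^{-2}+u_0+\mu^{-2}\ell^{-3})$, independently of $n$. For unscreened repulsion on a cubic grid, the theorem only gives a factor $n^{2/3}$.

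## III. Learning the Coulomb potential

Let $d=3$, let $f$ be radial about the center of the unit cube, and consider
$$V(x)=\sum_{k=1}^K\frac{\lambda_k}{|x-y_k|},\qquad \Lambda_*\le|\lambda_k|\le\Lambda^*,\qquad y_k\in[0,L]^3.$$
The centers are at mutual distance at least $y_*$, and the charges may have either sign. The number $K$ is unknown, but bounded by a known $\bar K$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let*
$$\ell\le\frac{\min\{1,c\Lambda_*y_*\}}{\bar K\Lambda^*},\qquad m=\lceil L/\ell\rceil+16,\qquad0<\varepsilon\le\Lambda_*.$$
*Then Algorithm 1 and explicit post-processing return, with probability at least $1-\delta$, the number $K$ and estimators that satisfy, after relabeling,*
$$|\widehat\lambda_k-\lambda_k|\le\varepsilon,\qquad|\widehat y_k-y_k|\le\ell\varepsilon/\Lambda_*\qquad\text{for all }k.$$
*The total evolution time is $\mathcal O(\varepsilon^{-2}\ln(m/\delta))$. With the trap it is $\mathcal O(\ell\varepsilon^{-1}\ln(m/\delta))$. The implied constants depend only on $f$.*

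*Proof sketch.* Near a center, the local averages have size $1/\ell$, so precision of order $\varepsilon/\ell$ suffices. The resulting factor $\ell^2$ cancels $\sigma=\mathcal O(\ell^{-2})$ in Theorem 1. The centers are found by thresholding and then refined by a contraction. Appendix A gives the full proof. ∎

The grid may be fixed independently of $\varepsilon$. The bound then replaces the $\operatorname{poly}(K,y_*^{-1},y_*,\Lambda_*^{-1},\Lambda^*)\,\varepsilon^{-3}\ln(1/\delta)$ of [1], with $\bar K$ and $y_*$ appearing only inside the logarithm.

**Remark (Positions).** If the grid can be refined, take $\varepsilon=\Lambda_*$ and $\ell=\eta$ for small $\eta$. All positions are then found to accuracy $\eta$, without control, in time $\mathcal O(\Lambda_*^{-2}\ln(L/(\eta\delta)))$. The number and the energy of the probes grow polynomially in $1/\eta$.

## IV. Learning general potentials

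Since Theorem 1 needs no derivatives of $V$, it applies directly to Hölder classes.

**Corollary 5.** *Let $L\ge1$, $\varepsilon\le1/2$ and $0<\alpha\le1$. Let $V$ satisfy (1), and suppose that $|V(x)-V(y)|\le C_V|x-y|^\alpha$ on $[0,L]^d$. Then $V$ can be learned to error $\varepsilon$ in $L^\infty([0,L]^d)$, with probability at least $1-\delta$, using*
$$T_{\rm c}=\mathcal O\big(\varepsilon^{-2-2/\alpha}\ln(L/(\varepsilon\delta))\big).$$
*With the trap, $T_{\rm c}=\mathcal O(\varepsilon^{-1}\ln(L/(\varepsilon\delta)))$. The constants do not depend on $L$, $\varepsilon$ or $\delta$.*

*Proof.* Tile $[0,L]^d$ by at least three boxes, with side $\ell$ of order $\varepsilon^{1/\alpha}$ and $C_V(\sqrt d\,\ell)^\alpha\le\varepsilon/2$. Then $|V-\omega_j|\le\varepsilon/2$ on $B_j$. Apply Theorem 1 with precision $\varepsilon/2$ and return $\sum_j\widehat\omega_j\mathbf 1_{B_j}$. ∎

For Lipschitz potentials the power is $\varepsilon^{-4}$. The same reconstruction from the data of [1] costs $\varepsilon^{-4d-13}$ and requires $4(d+1)$ derivatives.

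**Example (Linear models).** Suppose that $V$ is within $\varepsilon_V$ of $\sum_k\lambda_ke_k$ on the probed boxes, and that $\mathbb M_{jk}=\langle f_j,e_kf_j\rangle$ has full column rank. Then $\mathbb M^+\widehat\omega$ recovers every $\lambda_k$ up to $\|\mathbb M^+\|_{\infty\to\infty}(\varepsilon+\varepsilon_V)$, at the cost given in Theorem 1. This covers the trigonometric models of [1].

## V. Methods for error estimates and proof of Theorem 1

The first lemma shows that, after averaging over the signs, each pair gives the signal it would give alone.

**Lemma 6.** *Let $h'$ be any self-adjoint operator on $L^2(\mathbb R^d)$. Evolve $\psi_s$ under $\mathsf d\Gamma(h')$ for time $t$ and measure with phase $\theta$. Then, averaging over signs and outcomes,*
$$\mathbb E\,Y_\nu=\operatorname{Re}\Big(e^{-\mathrm i\theta}\big\langle F_\nu,e^{-\mathrm it\,\mathsf d\Gamma(h')}F_\nu\big\rangle\Big).$$

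*Proof.* We claim that for all $g,g'\in L^2$,
$$\langle\psi_s,a(g')a(g)\psi_s\rangle=\frac12\sum_{\nu'\in\mathcal P}s_{\nu'}\langle a^*(g)a^*(g')\Omega,F_{\nu'}\rangle.$$
Both sides are bounded, antisymmetric and antilinear in $g$ and $g'$. It therefore suffices to check the claim on an orthonormal basis containing the $f_j$. The state $\psi_s$ has an even particle number in each pair of modes and no particles elsewhere. Hence both sides vanish unless $g,g'$ are the two modes of one pair $\nu'$. If they are, in the given order, both sides equal $s_{\nu'}/2$.

For $\nu=(j,k)$, take $g=e^{\mathrm ith'}f_j$ and $g'=e^{\mathrm ith'}f_k$. The expectation of $A_\nu$ at time $t$ is then
$$\frac12\sum_{\nu'}s_{\nu'}\big\langle F_\nu,e^{-\mathrm it\,\mathsf d\Gamma(h')}F_{\nu'}\big\rangle.$$
Multiply by $2e^{-\mathrm i\theta}s_\nu$, take the real part, and use $\mathbb E\,s_\nu s_{\nu'}=\delta_{\nu\nu'}$. ∎

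The second lemma takes the place of the finite-difference formula.

**Lemma 7.** *Let $\nu=(j,k)$ and $E_\nu=E_j+E_k$. For evolution under $H$ for time $t$, with $\theta=2bt$, put $q(t)=\mathbb E(1-Y_\nu)$. Then*
$$E_\nu=\frac2\pi\int_0^\infty\frac{q(t)}{t^2}\,\mathrm dt,\qquad0\le q(t)\le\min\Big\{2,\frac{\sigma^2t^2}2\Big\},\qquad\mathbb E(1-Y_\nu)^2\le2q(t).\tag{5}$$

*Proof.* Let $\mu$ be the spectral measure of $H+2b$ in the two-particle state $F_\nu$. Since $h+b\ge0$, it is supported in $[0,\infty)$. Its mean is $E_\nu$, and by (2) its second moment is at most $\sigma^2$. Lemma 6 gives
$$q(t)=\int(1-\cos Et)\,\mathrm d\mu(E),$$
which implies the bounds on $q$. The formula for $E_\nu$ follows from Tonelli's theorem and the classical identity
$$|E|=\frac2\pi\int_0^\infty\frac{1-\cos Et}{t^2}\,\mathrm dt.\tag{6}$$
Finally, $1-Y_\nu\in\{0,1,2\}$, so $(1-Y_\nu)^2\le2(1-Y_\nu)$. ∎

*Proof of Theorem 1(a).* Let $S_\nu$ be the result of step 2. Its expectation is the integral in (5) restricted to $[t_{-R},t_R]$, where $t_{\pm R}=2^{\pm R}/\sigma$. Therefore
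$$|\mathbb E S_\nu-E_\nu|\le\frac{\sigma^2t_{-R}}\pi+\frac4{\pi t_R}=\frac5\pi\,\sigma2^{-R}\le\frac\varepsilon4.$$
By (5), a single sample at level $r$ has second moment at most
$$\sup_{t\in[t_r,2t_r]}\frac{8t_r^2\,q(t)}{\pi^2t^4}\le2\sigma^2\min\{1,4^{-r}\}.$$
The runs are independent and $\sum_{r\in\mathbb Z}(1+r^2)^{-1}\le4$, so
$$\operatorname{Var}S_\nu\le\sum_r\frac{2\sigma^2\min\{1,4^{-r}\}}{N_r}\le\frac{\varepsilon^2}{64}.$$

By Chebyshev's inequality, $|S_\nu-E_\nu|\le\varepsilon/2$ with probability at least $3/4$. By Hoeffding's inequality, the median of $M\ge8\ln(2n/\delta)$ copies violates this bound with probability at most $e^{-M/8}\le\delta/(2n)$. A union bound over the pairs, together with (4), gives $|\widehat\omega_j-\omega_j|\le3\varepsilon/4$ for all $j$ with probability at least $1-\delta$. Independence between different pairs is not needed.

One execution of step 1 takes evolution time at most
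$$\sum_r2t_rN_r\le\frac{1024\,\sigma}{\varepsilon^2}\sum_{r\in\mathbb Z}(1+r^2)2^{-|r|}+\frac{2^{R+1}}\sigma=\mathcal O\Big(\frac\sigma{\varepsilon^2}\Big),$$
because $2^{R+1}/\sigma\le32/\varepsilon$ and $\varepsilon\le\sigma$. There are $\mathcal O(\ln(n/\delta))$ executions. ∎

**Remark (Duration of a run).** The runs last between $\varepsilon/(16\sigma^2)$ and $16/\varepsilon$. The long ones can be avoided. Increase the shift $b$ by $\sigma/2$, keeping $\sigma$ fixed, so that $\mu$ is supported in $[\sigma,\infty)$. Let $\xi$ have a smooth even density supported in $[-1,1]$, with characteristic function $\varphi$. Applying (6) to $E+\sigma\xi$ and to $\sigma\xi$ gives
$$E=\sigma\,\mathbb E|\xi|+\frac2\pi\int_0^\infty\varphi(\sigma t)\,\frac{1-\cos Et}{t^2}\,\mathrm dt,\qquad E\ge\sigma.$$
Since $|\varphi|\le1$ and $\varphi$ decays faster than every power, the same proof works with runs of length $\mathcal O_\eta(\sigma^{-1}(\sigma/\varepsilon)^\eta)$, for any $\eta>0$.

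*Proof of Theorem 1(b).* The trap freezes the probes by the Zeno effect [14], and we need this uniformly in $n$. Let $P$ be the projection onto the span of the $f_j$, and put
$$\tilde h=h+b,\qquad h_\kappa=\tilde h+\kappa(1-P).$$
The operator $h_\kappa$ differs from the trapped one-body Hamiltonian by a known constant. By Lemma 6, two choices of $\theta$ give unbiased bounded estimators of the real and imaginary parts of
$$z_\nu(t)=\big\langle F_\nu,e^{-\mathrm it\,\mathsf d\Gamma(h_\kappa)}F_\nu\big\rangle.$$

Fix $j$ and let $v=(\tilde h-E_j)f_j$. This vector is supported in $B_j$ and orthogonal to $f_j$. Hence $Pv=0$ and $\|v\|\le\sigma/2$. The vectors $(\tilde h-E_j)f_i$, $i\in J$, are supported in different boxes, so $\|(\tilde h-E_j)P\|\le\sigma$. Put $g=(\tilde h-E_j+\kappa)^{-1}v$. Then $\|g\|\le\sigma/\kappa$, and
$$(h_\kappa-E_j)(f_j-g)=\kappa Pg=-P(\tilde h-E_j)g$$
has norm at most $\sigma^2/\kappa$. For $0\le t\le2/\varepsilon$, Duhamel's formula yields
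$$\big\|(e^{-\mathrm ith_\kappa}-e^{-\mathrm itE_j})f_j\big\|\le\frac{2\sigma}\kappa+\frac{t\sigma^2}\kappa\le\frac1{16}.$$
Consequently, $|z_\nu(t)-e^{-\mathrm itE_\nu}|\le1/8$.

We finish by robust phase estimation [15]. Let $R'=\lceil\log_2(\sigma/\varepsilon)\rceil$ and $t_r=2^r/\sigma$ for $0\le r\le R'$, so that $1/\varepsilon\le t_{R'}\le2/\varepsilon$. With $\mathcal O(\ln(n/\delta)+R'-r)$ runs, we estimate each $z_\nu(t_r)$ to within $1/8$, with failure probability at most $2^{r-R'-1}\delta/(2n)$. With probability at least $1-\delta$, every phase $t_rE_\nu$ is then known modulo $2\pi$ to within $\arcsin(1/4)<1/2$.

Start with $\widehat E^{(-1)}=0$. At level $r$, among the energies that reproduce the measured phase, let $\widehat E^{(r)}$ be the closest to $\widehat E^{(r-1)}$. If $t_r|\widehat E^{(r-1)}-E_\nu|\le1$, then $t_r|\widehat E^{(r)}-E_\nu|\le1/2$, because $3/2<\pi$. The hypothesis holds at $r=0$ by (2), and so at every level by induction. The final error is at most $\varepsilon/2$, and we apply (4). The total time is
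$$\sum_{r=0}^{R'}t_r\,\mathcal O\big(\ln(n/\delta)+R'-r\big)=\mathcal O\big(\varepsilon^{-1}\ln(n/\delta)\big).\qquad∎$$

## VI. Conclusions

For Gaussian probes without control in $d\ge3$, the cost of a local average is of order $\ell^{-2}\varepsilon^{-2}$, whether the potential is smooth or has Coulomb singularities. Learning all boxes costs one further logarithm, and a static trap gives Heisenberg scaling. For regular data, summable pair interactions add polylogarithmic factors in $n/\varepsilon$.

We have not proved lower bounds in dimensions one and two or for non-Gaussian probes. It also remains open whether unscreened Coulomb repulsion allows a cost polylogarithmic in the volume.

## Appendix A: Technical proofs for Coulomb potentials

*Proof of Theorem 4.* Three ideas are taken from [1]: the use of Newton's theorem, inverting squared local averages, and subtracting the other centers iteratively. We carry them out at the scale of a single box. The constant $c$ is chosen small enough for the finitely many conditions below.

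**Data.** Put $Q=\bar K\Lambda^*$. Hardy's inequality gives
$$\|V\phi\|\le2Q\|\nabla\phi\|\le\tfrac12\|\Delta\phi\|+2Q^2\|\phi\|.$$
As $Q\le1/\ell$, we have $\sigma=\mathcal O(\ell^{-2})$. Poincaré's inequality gives $\|\Delta f\|\ge1$, so $\sigma\ge\ell^{-2}\ge\varepsilon/\ell$. Apply Theorem 1 with precision $c\varepsilon/\ell$ to $m^3$ boxes covering $[-8\ell,L+8\ell]^3$. This has the stated cost, and we assume from now on that it succeeds.

Measure lengths in units of $\ell$, and put $D_j=\ell\omega_j$. The $D_j$ are known up to $\eta=c\varepsilon$, and the centers are separated by $S=y_*/\ell\ge Q/(c\Lambda_*)$. Newton's theorem [16, Thm. 9.7] says that a radial density $\varrho$ generates the potential $\int\varrho(z)/\max\{|x|,|z|\}\,\mathrm dz$. Hence
$$D_j=\sum_k\lambda_k\Phi(p_j-y_k),\qquad\min\{2,|x|^{-1}\}\le\Phi(x)\le|x|^{-1}.$$
If $y_k$ is a center nearest to $p_j$, all the others are at distance at least $S/2$. Thus
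$$\big|\widehat D_j-\lambda_k\Phi(p_j-y_k)\big|\le\eta+2Q/S\le3c\Lambda_*=:\rho_0\le\Lambda_*/4.\tag{A1}$$

**Detection.** Mark $p_j$ if $|\widehat D_j|\ge\Lambda_*/2$. A box containing $y_k$ has $|\widehat D_j|\ge|\lambda_k|-\Lambda_*/4$, so it is marked. Every marked point lies within $4\Lambda^*/\Lambda_*<S/4$ of a center. Joining marked points at distance less than $S/2$ therefore produces exactly $K$ clusters, one for each center.

Let $q_k$ maximize $|\widehat D_j|$ in cluster $k$. By (A1),
$$|\lambda_k|\,\Phi(q_k-y_k)\ge|\lambda_k|-\Lambda_*/2\ge|\lambda_k|/2,$$
so $|q_k-y_k|\le2$.

**A single center.** Let $e_1,e_2,e_3$ be the coordinate vectors. The *stencil* of center $k$ consists of $z_k=q_k+4e_1$ and its six neighbors $z_k\pm e_a$. These midpoints have distances between $1$ and $7$ from $y_k$, so $\Phi(z-y_k)=|z-y_k|^{-1}$ on the stencil. Given seven values $\mathsf v(z)$, put $g=\mathsf v^{-2}$ and
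$$\widehat\lambda=\operatorname{sgn}\mathsf v(z_k)\,\sqrt{\frac2{g(z_k+e_1)+g(z_k-e_1)-2g(z_k)}},$$
$$\widehat y_a=(z_k)_a-\frac{\widehat\lambda^2}4\big(g(z_k+e_a)-g(z_k-e_a)\big).$$
If $\mathsf v(z)=\lambda/|z-y|$, then $g(z)=|z-y|^2/\lambda^2$, and these formulas return $(\lambda,y)$ exactly.

The formulas define a smooth map near the compact set of exact data with $\lambda=\pm1$ and $|y-q_k|\le2$. The map is translation covariant. Multiplying the data by a positive number scales $\widehat\lambda$ and fixes $\widehat y$. Hence there are absolute constants $c_0,C_0$ such that errors of at most $\rho\le c_0\Lambda_*$ in the seven values imply
$$|\widehat\lambda_k-\lambda_k|+|\lambda_k|\,|\widehat y_k-y_k|\le C_0\rho.\tag{A2}$$

**Refinement.** Take $c\le c_0/3$ and $c\le1/(4C_0)$. By (A1), the raw data give (A2) with $\rho=\rho_0$. Suppose that (A2) holds for all $k$ with some $\rho_i\le\rho_0$. In particular, $|\widehat y_k-y_k|\le1$.

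On the stencil of $k$, subtract $\sum_{k'\ne k}\widehat\lambda_{k'}/|z-\widehat y_{k'}|$ from the raw data. Both $|z-y_{k'}|$ and $|z-\widehat y_{k'}|$ are at least $S-8\ge S/2\ge1$. The corrected data therefore differ from $\lambda_k/|z-y_k|$ by at most
$$\eta+\frac{2\bar KC_0}S\rho_i\le\eta+\frac{\rho_i}2=:\rho_{i+1}\le\rho_0.$$
Inverting again gives (A2) with $\rho_{i+1}$. After $\lceil\log_2(3\Lambda_*/\varepsilon)\rceil$ rounds we have $\rho_i\le3\eta$, so $C_0\rho_i\le\varepsilon$. Restoring the unit of length proves the theorem. ∎

## Appendix B: Dispersion and the lower bound

We first bound the effect of a one-body unitary $u$ on a Gaussian state. Its second quantization is denoted by $\Gamma(u)$.

**Lemma 8.** *Let $\psi$ be a pure Gaussian state over the range of a finite-rank projection $P$. If $\|u-1\|\le1/4$, then*
$$|\langle\psi,\Gamma(u)\psi\rangle|\ge\exp\big(-2\|(u-1)P\|_{\rm HS}^2\big).$$

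*Proof.* Regard $L^2$ as a real Hilbert space and put $c(g)=a(g)+a^*(g)$. The covariance $M$ of a state is defined by $\operatorname{Re}\langle g,Mg'\rangle=\frac{\mathrm i}2\langle[c(g),c(g')]\rangle$. It is orthogonal for a pure Gaussian state. We use the standard overlap formula for pure Gaussian states of equal parity on finitely many modes [17]:
$$|\langle\psi,\psi'\rangle|^4=\big|\det\tfrac12(M+M')\big|.$$
It applies to $\psi'=\Gamma(u)\psi$ on the modes $\operatorname{Ran}P+u\operatorname{Ran}P$. With $D=(M-M')/2$, orthogonality of $M$ and $M'$ turns it into
$$|\langle\psi,\psi'\rangle|^8=\det(1-D^{\mathsf T}D).$$

We have $M'=uMu^*$, and the vacuum covariance $M_\Omega$ commutes with $u$. Moreover, $G=M-M_\Omega$ satisfies $G=PGP$ and $\|G\|\le2$. Thus
$$2D=G-uGu^*=(1-u)PG+uGP(1-u^*).$$
It follows that $\|D\|\le1/2$ and $\operatorname{tr}_{\mathbb R}D^{\mathsf T}D\le8\|(u-1)P\|_{\rm HS}^2$. One factor $2$ here comes from passing between the real and the complex trace. The lemma follows from $1-x\ge e^{-2x}$ on $[0,1/4]$. ∎

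*Proof of Theorem 2.* Write $B=B_j$. Choose a smooth $V_1$ supported in $B$ with $0\le V_1\le3\varepsilon$ and $\langle f_j,V_1f_j\rangle>2\varepsilon$. The protocol distinguishes $V_1$ from $V_0=0$, with both error probabilities at most $\delta$.

**One particle.** We use Kato's smoothing argument [18]. The explicit kernel of the free propagator gives
$$\|\mathbf 1_Be^{\mathrm ir\Delta}\mathbf 1_B\|\le\min\{1,\ell^d(4\pi|r|)^{-d/2}\}.$$
For $d\ge3$, the right side has integral $\frac{d}{d-2}\frac{\ell^2}{2\pi}\le\ell^2/2$ over $r\in\mathbb R$. Define $\mathcal T:L^2\to L^2([0,t];L^2)$ by $(\mathcal T\phi)(r)=\mathbf 1_Be^{\mathrm ir\Delta}\phi$. Young's inequality, applied to $\mathcal T\mathcal T^*$, shows that $\|\mathcal T\|^2\le\ell^2/2$.

Let $\phi_r=e^{-\mathrm ir(-\Delta+V_1)}\phi$, and let $I$ be the norm of $r\mapsto\mathbf 1_B\phi_r$ in $L^2([0,t];L^2)$. Duhamel's formula and Young's inequality give
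$$I\le\|\mathcal T\phi\|+\tfrac32\varepsilon\ell^2I,\qquad\text{so}\qquad I\le2\|\mathcal T\phi\|.$$
For $u=e^{-\mathrm it\Delta}e^{-\mathrm it(-\Delta+V_1)}$, Duhamel's formula also reads $(u-1)\phi=-\mathrm i\,\mathcal T^*(V_1\phi_\cdot)$. Hence
$$\|(u-1)\phi\|^2\le18\,\varepsilon^2\ell^2\int_0^t\|\mathbf 1_Be^{\mathrm ir\Delta}\phi\|^2\,\mathrm dr.\tag{B1}$$
In particular, $\|u-1\|\le3\varepsilon\ell^2\le1/4$ for every $t$.

**One run.** The boxes tile $\mathbb R^d$, so translation invariance gives
$$\sum_{k\in\mathbb Z^d}\|\mathbf 1_Be^{\mathrm ir\Delta}g_k\|^2=\sum_{k\in\mathbb Z^d}\|\mathbf 1_{B_{j-k}}e^{\mathrm ir\Delta}g_0\|^2=1.$$
Let $P$ project onto the modes used in the run. Summing (B1) over them yields $\|(u-1)P\|_{\rm HS}^2\le18\varepsilon^2\ell^2t$, however many there are. By Lemma 8, the final states for $V_0$ and $V_1$ have overlap at least $e^{-36\varepsilon^2\ell^2t}$. For any measurement, the Cauchy–Schwarz inequality gives the same lower bound for the affinity $\int\sqrt{\mathrm d\mathbb P_0\,\mathrm d\mathbb P_1}$ of the two outcome distributions.

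**All runs.** Condition on the first outcome and induct on the number of runs, with remaining time budget $T_{\rm c}-t$. This shows that the distributions of the complete transcripts have affinity at least $e^{-36\varepsilon^2\ell^2T_{\rm c}}$. A test with both error probabilities at most $\delta$ forces the affinity to be at most $2\sqrt\delta$. Comparing the two bounds proves the theorem. ∎

## Appendix C: Interacting fermions

We prove Theorem 3. For short times, every fermion stays near its box with overwhelming probability, and the signal is close to a polynomial of logarithmic degree. We then differentiate by interpolation, as was done on the lattice in [6]. Constants $C$ depend only on $d$, $C_*$ and $\gamma$.

Fix a matching $\mathcal P$, take all signs in (3) equal to $+1$, and call the evolved state $\psi(t)$. Let $N\ge2$ be an integer to be chosen, and put $R=2N+6$.

**Step 1: A localized model.** Since $\gamma>1$, there are cutoffs $\zeta,\chi:\mathbb R^d\to[0,1]$ with derivatives bounded by $C^{|\alpha|}(|\alpha|!)^\gamma$, such that:

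- $\zeta=1$ on $[-2,2]^d$ and $\operatorname{supp}\zeta\subset(-3,3)^d$;
- $\chi=1$ on $[-\frac34,\frac34]^d$ and $\operatorname{supp}\chi\subset(-1,1)^d$.

Put $\chi_j=\chi((x_j-p_j)/\ell)$ and
$$U_{\{j\}}=V(x_j)\,\zeta\Big(\frac{x_j-p_j}\ell\Big),\qquad U_{\{j,k\}}=w(x_j-x_k)\,\zeta\Big(\frac{x_j-x_k-p_j+p_k}\ell\Big),$$
where an order is fixed on each two-element set. Identify a subset $S\subset\mathcal P$ with the set of its boxes. On $L^2((\mathbb R^d)^S)$, without antisymmetrization, define
$$H_S=-\sum_{j\in S}\Delta_j+\sum_{Z\subset S,\ |Z|\in\{1,2\}}U_Z,\qquad\Phi_S(t)=e^{-\mathrm itH_S}\bigotimes_{j\in S}f_j.$$
All derivatives of the potentials are bounded. Hence $\Phi_S(t)$ is smooth in $t$ with values in every Sobolev space, which justifies the computations below.

Let $u_{\{j\}}=u_0$ and $u_{\{j,k\}}=u_{j-k}$, so that $\sum_{Z\ni j}u_Z\le\Sigma$. (As $w$ is even, we may assume $u_r=u_{-r}$.) Rescale derivatives by $D=\mathsf p^{-1}\partial$, where $\mathsf p=CR^\gamma/\ell$. For $C$ large enough, the hypotheses and Leibniz's rule give
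$$|D^\alpha U_Z|\le u_Z,\qquad|D^\alpha\chi_j|\le1,\qquad\|D^\alpha\Phi_S(0)\|\le1\qquad(|\alpha|\le R).$$
Finally, put
$$\Lambda=\Sigma+4d\,\mathsf p^2,\qquad\tau=(R^5\Lambda)^{-1},\qquad\text{so that}\qquad\tau^{-1}\le C\Sigma N^{5+2\gamma}.$$

**Step 2: Commutator bounds independent of $n$.** We use two kinds of *letters*:

- a derivative $D_{j,a}$ in coordinate $a$ of particle $j$, which has weight $1$;
- multiplication by a smooth function $\phi$ of at most two particles, which has weight $k\in\{1,\dots,R\}$ if $|D^\alpha\phi|\le1$ for $|\alpha|\le R-k$.

For $r\le R$, let $\mathcal W_r$ consist of the linear combinations of products of letters of total weight at most $r$, whose coefficients have absolute sum at most $1$. For a function letter $\phi$, the commutator $[H_S,\phi]$ is $-\mathsf p^2$ times a sum of at most $4d$ products $D_{j,a}\circ(D_{j,a}\phi)$ or $(D_{j,a}\phi)\circ D_{j,a}$. Also, $[H_S,D_{j,a}]\in\Sigma\,\mathcal W_2$. By the product rule,
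$$[H_S,\mathcal W_r]\subset r\Lambda\,\mathcal W_{r+2}\qquad(r+2\le R).\tag{C1}$$
This remains true if the letters involve additional particles, on which $H_S$ acts trivially.

Let $M_k(t)=\max_{|\alpha|=k}\|D^\alpha\Phi_S(t)\|$. For $0<|\beta|\le R$, the derivative $D^\beta$ of the total potential is bounded by $\Sigma$, since only terms containing one fixed particle contribute. Duhamel's formula and Leibniz's rule give
$$M_k(t)\le1+\Sigma\int_0^t\sum_{i=1}^k\binom kiM_{k-i}(t')\,\mathrm dt'\qquad(k\le R).$$
Since $(1+1/R)^R-1\le2$, Grönwall's lemma applied to $\max_{k\le R}R^{-k}M_k$ yields
$$M_k(t)\le R^ke^{2\Sigma t}\le8R^k\qquad(0\le t\le\tau).$$
In a product of weight $r$, moving all derivatives to the right creates at most $r^r$ terms, each with a coefficient function bounded by $1$. Therefore
$$\|O\,\Phi_S(t)\|\le8R^{2r}\qquad(O\in\mathcal W_r,\ 0\le t\le\tau).\tag{C2}$$

**Step 3: The particles stay near their boxes.** For $j\in S$, let $O$ be either $1-\chi_j$ or $\Lambda^{-1}[\Delta_j,\chi_j]$. Then $O^*O\in\mathcal W_6$. The operator $H_S$ does not enlarge supports, and $\chi_j=1$ near $B_j$. Hence $OH_S^k\Phi_S(0)=0$ for all $k$, and all derivatives of $\|O\Phi_S(t)\|^2$ vanish at $t=0$.

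By (C1) and (C2), the $N$th derivative of this function is bounded on $[0,\tau]$ by
$$8(R\Lambda)^NR^{2R}=8R^{12}\tau^{-N}.$$
Taylor's theorem gives
$$\|O\Phi_S(t)\|\le(8R^{12}/N!)^{1/2}\le Ce^{-N}\qquad(0\le t\le\tau).\tag{C3}$$

The cells $C_j=p_j+(-\ell,\ell)^d$ are disjoint. Hence the maps
$$\mathcal I_S:\ \bigotimes_{j\in S}g_j\longmapsto\prod_{(j,k)\in S}a^*(g_j)a^*(g_k)\,\Omega$$
extend to isometries from $L^2(\prod_{j\in S}C_j)$ into Fock space, with mutually orthogonal ranges. All the factors $\zeta$ equal $1$ on $\prod_{j}C_j$. On test functions supported there, $\mathcal I_S$ therefore intertwines $H_S$ with the interacting Hamiltonian.

Put $\Theta_S=\prod_{j\in S}\chi_j$ and
$$\tilde\psi(t)=2^{-|\mathcal P|/2}\sum_{S\subset\mathcal P}\mathcal I_S\Theta_S\Phi_S(t).$$
Then $\tilde\psi(0)=\psi(0)$. Moreover, $\tilde\psi$ solves the interacting Schrödinger equation up to the residual
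$$2^{-|\mathcal P|/2}\sum_S\mathcal I_S[H_S,\Theta_S]\Phi_S(t).$$
By orthogonality and (C3), the residual has norm at most $Cn\Lambda e^{-N}$. Thus, on $[0,\tau]$,
$$\|\psi(t)-\tilde\psi(t)\|\le Cne^{-N},\qquad\|(1-\Theta_S)\Phi_S(t)\|\le Cne^{-N}.\tag{C4}$$

**Step 4: The signal is nearly a polynomial.** Fix $\nu=(j,k)\in\mathcal P$ and measure $X_\nu(-\pi/2)$. Its expectation is
$$x_\nu(t)=-2\operatorname{Im}\langle A_\nu^*\psi(t),\psi(t)\rangle.$$
If $\nu\notin S$, then $A_\nu^*\mathcal I_S\Phi=\mathcal I_{S\cup\nu}(f_j\otimes f_k\otimes\Phi)$. If $\nu\in S$, then $A_\nu^*\mathcal I_S\Phi$ has two particles in $C_j$ and is orthogonal to all the ranges. Hence (C4) gives
$$\big|x_\nu(t)+\operatorname{Im}\mathbb E_S\,c_S(t)\big|\le Cne^{-N},\qquad c_S(t)=\big\langle f_j\otimes f_k\otimes\Phi_S(t),\Phi_{S\cup\nu}(t)\big\rangle,$$
where $S$ is a uniformly random subset of $\mathcal P\setminus\{\nu\}$.

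Let $G=H_{S\cup\nu}-H_S\in2\Lambda\mathcal W_2$. Define $G_0=1$ and $G_{r+1}=G_rG+[G_r,H_S]$. Differentiation gives
$$c_S^{(r)}(t)=(-\mathrm i)^r\big\langle f_j\otimes f_k\otimes\Phi_S(t),G_r\Phi_{S\cup\nu}(t)\big\rangle.$$
By (C1) and induction, $G_r\in(R\Lambda)^r\mathcal W_{2r}$ for $r\le N$. Then (C2) gives $|c_S^{(N)}|\le8\tau^{-N}$ on $[0,\tau]$. Let $\Pi_\nu$ be the Taylor polynomial of $-\operatorname{Im}\mathbb E_Sc_S$ at $0$, of degree $N-1$. We obtain
$$\sup_{[0,\tau]}|x_\nu-\Pi_\nu|\le Cne^{-N}.\tag{C5}$$
Its slope at zero is the averaged initial expectation of $G$:
$$\Pi_\nu'(0)=\omega_j+\omega_k+2\ell^{-2}\|\nabla f\|^2+w_{jk}+\frac12\sum_i(w_{ji}+w_{ki}).\tag{C6}$$
Here $i$ runs over the boxes of the other pairs in $\mathcal P$, and the numbers $w_{ji}=\iint|f_j(x)|^2w(x-y)|f_i(y)|^2\,\mathrm dx\,\mathrm dy$ are known.

**Step 5: Interpolation.** Let $\xi_1,\dots,\xi_N$ be the zeros of the Chebyshev polynomial $T_N$. Their Lagrange polynomials are
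$$\frac1N\Big(1+2\sum_{r=1}^{N-1}T_r(\xi_i)\,T_r\Big).$$
Since $|T_r'|\le r^2$ on $[-1,1]$, each has derivative at most $N^2$ in modulus there. Mapping $[-1,1]$ onto $[0,\tau]$, we get times $t_i$ and weights $\beta_i$ such that every polynomial $\Pi$ of degree less than $N$ satisfies
$$\Pi'(0)=\sum_{i=1}^N\beta_i\Pi(t_i),\qquad\sum_i|\beta_i|\le2N^3/\tau.$$

Put $\eta=\varepsilon\tau/(8N^3)$. For $N=\lceil C\ln(n\Sigma/\varepsilon)\rceil$ with $C$ large enough, the right side of (C5) is at most $\eta$. By Hoeffding's inequality, $\mathcal O(\eta^{-2}\ln(nN/\delta))$ runs per time and matching estimate all the $x_\nu(t_i)$ to within $\eta$, with probability at least $1-\delta$. We then know every $\Pi_\nu'(0)$ to within $\varepsilon/2$.

Subtracting the known terms in (C6) and combining the three pairs of each triple gives every $\omega_j$ to within $\varepsilon$. The total evolution time is
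$$\mathcal O\big(N\tau\eta^{-2}\ln(nN/\delta)\big)=\mathcal O\big(\Sigma\,\varepsilon^{-2}N^{12+2\gamma}\ln(nN/\delta)\big).$$
Since $\ln(nN/\delta)=\mathcal O(N\ln(2/\delta))$, this proves Theorem 3. ∎
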